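# Dimension-free distributed computation of fixed points of ∞-nonexpansive maps with random offsets and bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each component of an arbitrary ∞-nonexpansive map on $R^d$ is given an independent random offset and confined to an independent random interval. We impose a condition on one-dimensional distributions which allows the offsets to be small and most intervals to be left unchanged. The resulting map then has almost surely a unique fixed point, distributed exactly as that of a random strict contraction. Its expected sensitivity is bounded independently of $d$, and for identically distributed data the condition is necessary for this. For order-preserving maps, the distributed iteration has expected error $O(1/k)$ in each component after $k$ asynchronous rounds, uniformly in $d$, and it converges on locally finite infinite networks. For general bounded maps, a discounted iteration attains $O(\log k/k)$, and $O(\log d)$ exchanges between neighbours determine all components to a fixed accuracy with high probability.

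**Keywords.** Distributed algorithm; ∞-nonexpansive map; random data; contraction in law; correlation decay; stochastic games.

## 1. Introduction

Undiscounted dynamic programming and network flow problems lead to equations $x=F(x)$ in which $F:R^d\to R^d$ is nonexpansive for the ∞-norm without being a contraction. Such equations can be solved by $d$ processors, each relaxing one component with outdated values of the others. Tseng, Bertsekas and Tsitsiklis [14] proved this for bounded delays, and Borkar [5] for tapering stepsizes, random schedules and unbounded delays.

These theorems do not say whether a large network can be solved about as fast as a small one. For a contraction it can, since the rate does not involve $d$ and each component is nearly determined by nearby data. For a nonexpansive map both properties fail. The synchronous relaxed iteration has a dimension-free bound on its residual [6], but a point with a small residual may be far from every fixed point. In the chain $x_i=x_{i+1}$, the last datum determines the first component.

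We show that suitable independent randomness in the data restores both properties in the mean, with no restriction on the network. The data are drawn once, and a realization need not be a contraction. Nevertheless, its fixed point has exactly the law of the fixed point of a contraction. We also identify the distributions for which a dimension-free sensitivity bound holds, and the best constant in it.

Two lines of earlier work are close to this one. Smoothed analysis [13] has given polynomial bounds for deterministic games with perturbed weights [3, 12]. Those results produce exact solutions and need no bounds on the values, but their estimates grow with the number of states. Size-independent results for random recursions are known on trees [2, 15], for decision networks under conditions tying the degree to the distribution of the costs [9], and for matchings on tree-like graphs and graphs of degree three [11]. Those models are not special cases of ours. Randomness does not always suffice: game recursions with randomly frozen sites can have several solutions on infinite lattices [10].

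We state the results next. Section 2 constructs the associated contraction, §3 proves the sensitivity bound and its converse, and §4 treats the algorithm. Section 5 contains examples and lower bounds.

Let $I=\{1,\dots,d\}$. The norm $\|\cdot\|$ and all Lipschitz constants on $R^d$ refer to the ∞-norm. Inequalities between vectors, and the addition of a scalar to a vector, are componentwise. A *response* is a nondecreasing 1-Lipschitz function $h:R\to R$ with $\sup h-\inf h\le1$. Given responses $h_i$ and an ∞-nonexpansive $F$, we study the equation

$$x=H(x),\qquad H_i(x)=h_i(F_i(x)),\quad i\in I. \tag{1}$$

We write $H=h\circ F$. This map is ∞-nonexpansive and takes values in the box $B=\prod_i[\inf h_i,\sup h_i]$, so it has a fixed point by Brouwer's theorem. Our assumptions are these.

**(A1)** The $h_i$ are independent random responses.

**(A2)** There is a $\kappa\in(0,1)$ such that, for all $i\in I$, $u,t\in R$ and $s\ge0$,

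$$P(h_i(u+s)>t+\kappa s)\le P(h_i(u)>t). \tag{2}$$

Throughout, $K=\kappa/(1-\kappa)$. Condition (A2) concerns only the law of $h_i(u)$ for one $u$ at a time. The main example is

$$h_i(u)=\max\{L_i,\min\{u+\beta_i,U_i\}\}, \tag{3}$$

which has slope 1 wherever it is not constant. Suppose that $\beta_i$ has a density bounded by $\phi$. Suppose that, independently, $[L_i,U_i]=[0,1]$ except that with probability $p$ a randomly chosen endpoint is moved to a uniform point of $[0,1]$. Then (A2) holds with $K=2\phi/p$ (see §5).

**Theorem 1.1.** *Assume* (A1) *and* (A2). *For every ∞-nonexpansive $F$, equation* (1) *has a.s. a unique solution $x^F$. There are independent $\kappa$-Lipschitz responses $\tilde h_i$, not depending on $F$, such that $x^F$ has the same law as the fixed point of the contraction $\tilde h\circ F$.*

Let $N(i)$ be a set of indices such that $F_i$ depends only on $x_j$, $j\in N(i)$. For $A\subset I$, put

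$$A_{-1}=\emptyset,\qquad A_0=A,\qquad A_{m+1}=A_m\cup\bigcup_{i\in A_m}N(i)\quad(m\ge0).$$

**Theorem 1.2.** (i) *Assume* (A1) *and* (A2). *Let $F,F'$ be ∞-nonexpansive with $\sup_x\|F(x)-F'(x)\|\le\delta$, and let $f:R^d\to R$ be 1-Lipschitz. Then, with the same responses in both equations,*

$$E|f(x^F)-f(x^{F'})|\le K\delta .$$

*If $f$ depends only on the components in $A$, and $F_j=F'_j$ for $j\in A_{r-1}$, the bound improves to $K\kappa^r\delta$.*

(ii) *Conversely, let the $h_i$ be independent copies of any random response. Let $\kappa_*\le1$ be the infimum of the $\kappa\ge0$ for which* (2) *holds. Suppose $0<C<\kappa_*/(1-\kappa_*)$, where the right side is infinite if $\kappa_*=1$. Then there exist $d$, $\delta>0$, an order-preserving ∞-nonexpansive $F$ and a 1-Lipschitz $f$ such that*

$$E|f(x)-f(x')|>C\delta$$

*for all measurable choices of fixed points $x$ of $h\circ F$ and $x'$ of $h\circ(F+\delta)$.*

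In the example above, making either the offsets or the bounds deterministic (with $L_i<U_i$) gives $\kappa_*=1$. Thus neither perturbation alone yields a dimension-free bound, while the two together do.

**COROLLARY 1.1**

*Assume* (A1) *and* (A2), *and let $F$ be ∞-nonexpansive with $\sup_x\|F(x)\|\le M$. There are estimates $\hat x_i$, using only the data $(F_j,h_j)$ with $j\in\{i\}_r$, such that*

$$E|\hat x_i-x_i^F|\le KM\kappa^r .$$

*In particular, $P(\|\hat x-x^F\|>\varepsilon)\le\eta$ whenever $r\ge(K+1)\log(dKM/(\varepsilon\eta))$.*

Here $r$ counts exchanges between neighbours, with no limit on message length or local computation. We next consider the much simpler iteration

$$X_i(n+1)=X_i(n)+a_i(n)\big[H_i\big((X_j(n-\tau_{ij}(n)))_{j\in I}\big)-X_i(n)\big], \tag{4}$$

where $X(0)\in B$, $a_i(n)\in[0,1]$ and $\tau_{ij}(n)\in\{0,\dots,n\}$. A choice of these quantities is called a *run*. It may depend on the responses in any way. In [5], $a_i(n)$ is a common tapering stepsize if $i$ is selected at time $n$, and zero otherwise.

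Say that *$k$ rounds are complete at time $n$* if there are integers $0=n_0\le m_0<n_1\le m_1<\dots<n_k\le n$ such that, for all $l<k$ and all $i,j$,

$$t-\tau_{ij}(t)\ge n_l\ \text{ for } m_l\le t<n,\qquad \sum_{m_l\le t<n_{l+1}}a_i(t)\ge1. \tag{5}$$

In a round, old information leaves the system and then every processor accumulates a unit of stepsize.

**Theorem 1.3.** *Assume* (A1) *and* (A2), *let $F$ be ∞-nonexpansive, and let $k\ge2$. In each case below there are random variables $Z_i$, depending only on the responses, such that a.s. every run satisfies $|X_i(n)-x_i^F|\le Z_i$ whenever $k$ rounds are complete at time $n$.*

(i) *If $F$ is order-preserving, then $EZ_i\le4(K+1)/k$.*

(ii) *If $\sup_x\|F(x)\|\le M$, and* (4) *is run with $(1-\lambda)F$ in place of $F$, where $\lambda=2\log k/k$, then $EZ_i\le(1+2KM\log k)/k$.*

Since $d$ does not appear in these estimates, one can let it be infinite.

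**Theorem 1.4.** *Let $I$ be countable, let each $F_i$ be a 1-Lipschitz function of finitely many components $x_j$, $j\in N(i)$, and assume* (A1) *and* (A2).

(i) *If $F$ is order-preserving, then a.s.* (1) *has exactly one solution, and $X(n)$ converges to it componentwise for every run such that*

$$\sum_na_i(n)=\infty,\qquad \sum_{n:\,n-\tau_{ij}(n)\le m}a_i(n)<\infty\qquad(i\in I,\ j\in N(i),\ m\ge0). \tag{6}$$

(ii) *If $\sup_{i,x}|F_i(x)|<\infty$, the fixed points obtained on replacing $F_j$ by $0$ outside a finite set $W$ converge componentwise in probability, as $W\uparrow I$, to a solution of* (1).

The second condition in (6) holds a.s. for the stepsizes $a(n)$ and delays of [5]. Indeed, those delays have a bounded moment of some order $b$ for which $\sum a(n)n^{-b}<\infty$.

For maps that do not preserve order, we prove neither uniqueness on infinite networks nor a dimension-free rate without the discount $\lambda$.

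## 2. An associated contraction

Give the responses the topology of locally uniform convergence. The solution set of (1) is compact and depends upper semicontinuously on the responses. Hence uniqueness is a Borel event, on which the solution is measurable.

For $\alpha\in(0,1)$, define the quantile

$$q_i(\alpha,u)=\inf\{t:P(h_i(u)\le t)\ge\alpha\}.$$

Let $\xi_i$ be uniform on $(0,1)$, independent of each other and of the $h_j$. Set $\tilde h_i(u)=q_i(\xi_i,u)$.

**Lemma 2.1.** *Each $\tilde h_i$ is a $\kappa$-Lipschitz response, and $\tilde h_i(u)$ has the law of $h_i(u)$ for every $u$.*

*Proof.* The second claim is the usual property of quantiles. For $s\ge0$ we have $h_i(u)\le h_i(u+s)\le h_i(u)+1$, and these inequalities pass to the quantiles. By (2), $q_i(\alpha,u+s)\le q_i(\alpha,u)+\kappa s$. □

In particular, (A1) and (A2) remain true if some of the $h_i$ are replaced by $\tilde h_i$. For an acyclic network, such a replacement preserves the law of the solution by the standard representation of Markov kernels through quantiles. With cycles, the argument of $h_j$ depends on $h_j$ itself. We deal with this by eliminating all components but one.

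**Lemma 2.2.** *Fix $j$ and the responses $h_i$, $i\ne j$. Suppose that the system*

$$z_j=t,\qquad z_i=H_i(z)\quad(i\ne j) \tag{7}$$

*has a unique solution for every rational $t$. Then it has a unique solution $z(t)$ for every real $t$, and $z(\cdot)$ is 1-Lipschitz.*

*Proof.* Solutions exist by Brouwer's theorem. Let $z$ be a solution for $t$, and let $t'\in R$. The map with $j$th component $t'$ and other components $H_i$ sends the closed ball of radius $|t-t'|$ about $z$ into itself. So this ball contains a solution for $t'$. Taking $t'$ rational shows that any two solutions for $t$ are within $2|t-t'|$ of each other. Letting $t'\to t$ gives uniqueness, and the same ball then gives the Lipschitz bound. □

*Proof of Theorem 1.1.* We prove uniqueness by induction on $d$, for all maps and all responses satisfying the assumptions.

Fix $j$. For each $t$, (7) is a system of the form (1) in $d-1$ unknowns. By the induction hypothesis, or trivially if $d=1$, the hypothesis of Lemma 2.2 holds a.s. Condition on $h_i$, $i\ne j$. Then

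$$\varphi(t)=F_j(z(t))$$

is a nonrandom 1-Lipschitz function. The solutions of (1) are the points $z(t)$ for which $t$ is a zero of

$$\psi(t)=t-h_j(\varphi(t)).$$

The function $\psi$ is continuous and nondecreasing, and tends to $\pm\infty$ as $t\to\pm\infty$. Its zeros form a compact interval $[T_-,T_+]$, and

$$P(T_-\le t)=P(h_j(\varphi(t))\le t),\qquad P(T_+<t)=P(h_j(\varphi(t))<t). \tag{8}$$

On the right sides, $h_j$ is evaluated at a nonrandom point. They are therefore unchanged when $h_j$ is replaced by $\tilde h_j$.

The function $t-\tilde h_j(\varphi(t))$ is strictly increasing and has a single zero $\tilde T$. By (8), both $T_-$ and $T_+$ have the law of $\tilde T$. Since $T_-\le T_+$, they are equal a.s. This completes the induction.

We have also shown that $z(T_-)$ and $z(\tilde T)$ have the same conditional law. Thus replacing $h_j$ by $\tilde h_j$ does not change the law of the whole solution vector. Make this replacement for $j=1,\dots,d$ in turn, as in Lindeberg's method. □

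The theorem preserves the law of each $x^F$ separately. It says nothing about the joint law of two solutions. For ordered random variables $V\le V'$, however,

$$E(V'-V)=\int_R\big[P(V'>t)-P(V>t)\big]\,dt \tag{9}$$

depends only on the marginal laws.

We combine this with the following *comparison principle*. If $H$ is order-preserving with unique fixed point $x$, then $v\le H(v)$ implies $v\le x$, because the bounded sequence $H^n(v)$ increases to a fixed point. Likewise, $v\ge H(v)$ implies $v\ge x$.

**COROLLARY 2.1**

*Let $F$ be order-preserving and $\varepsilon>0$. The maps $H\pm\varepsilon$ have a.s. unique fixed points $u^\pm$. They satisfy $u^-\le x^F\le u^+$ and*

$$E(u_i^+-u_i^-)\le2(K+1)\varepsilon .$$

*Proof.* The responses $h_i\pm\varepsilon$ satisfy (A1) and (A2), and their quantile versions are $\tilde h_i\pm\varepsilon$. Theorem 1.1 gives uniqueness, and comparison gives the ordering. The fixed points $y^\pm$ of $\tilde h\circ F\pm\varepsilon$ are also ordered, and $\|y^+-y^-\|\le\kappa\|y^+-y^-\|+2\varepsilon$. Now apply (9), noting that $1/(1-\kappa)=K+1$. □

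## 3. Proof of Theorem 1.2

Without order we cannot use (9), so we differentiate along a path from $F$ to $F'$. The change of variables below is of Kac–Rice type. Comparing the influences of two local parameters is an idea familiar from Aizenman and Grimmett [1], and the final recursion resembles Dobrushin's [7].

It suffices to prove the improved bound, since the first bound is the case $r=0$, $A=I$. We begin with a *regular* setting:

* $f,F,F'$ are smooth, and $F,F'$ are $\gamma$-Lipschitz for some $\gamma<1$;
* $h_i=\theta_i+\hat h_i$, where the $\theta_i$ have a Gaussian density $\rho$, and all the $\theta_i$ and $\hat h_i$ are independent;
* for each fixed $u$, the response $\hat h_i$ is a.s. differentiable at $u$.

For $s\in[0,1]$, let $F^s=(1-s)F+sF'$, and let $x^s$ be the fixed point of $h\circ F^s$. At a point $x$, let $J$ be the Jacobian matrix of $F^s$. Let $D$ be the diagonal matrix with entries $D_i=\hat h_i'(F_i^s(x))\in[0,1]$, taken to be zero where the derivative does not exist. Define the row vector

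$$g=\nabla f\,(\mathrm{Id}-DJ)^{-1}. \tag{10}$$

Since $\sum_j|J_{ij}|\le\gamma$ and $\sum_j|\partial_jf|\le1$, the inverse exists and $\sum_j|g_j|\le1/(1-\gamma)$.

**Lemma 3.1.** *In the regular setting, fix $s$. Almost surely each $\hat h_i$ is differentiable at $F_i^s(x^s)$. With $g$ and $D$ evaluated at $x^s$,*

$$E\big[|g_j|D_j\big]\le\kappa E|g_j|,\qquad j\in I .$$

*Proof.* For fixed $\hat h$, the map $\Theta(x)=x-\hat h(F^s(x))$ is a bi-Lipschitz bijection of $R^d$, and $x^s=\Theta^{-1}(\theta)$. By Fubini's theorem, for almost every $\hat h$ the derivatives defining $D$ exist at almost every $x$. At such points $\Theta'(x)=\mathrm{Id}-DJ$.

The change of variables formula holds for bi-Lipschitz maps [8, §3.3]. For measurable $\chi\ge0$ it gives

$$E\chi(x^s,\hat h)=\int_{R^d}E\Big[\chi(x,\hat h)\,|\det(\mathrm{Id}-DJ)|\prod_i\rho_i\Big]dx,\qquad \rho_i=\rho\big(x_i-\hat h_i(F_i^s(x))\big). \tag{11}$$

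Taking $\chi$ to be the indicator that one of the derivatives fails to exist proves the first claim.

By Cramer's rule, $g_j\det(\mathrm{Id}-DJ)$ is the determinant $c_j$ of the matrix obtained from $\mathrm{Id}-DJ$ on replacing its $j$th row by $\nabla f$. For fixed $x$, this determinant does not involve $\hat h_j$. By (11) and independence,

$$E\big[|g_j|D_j\big]=\int w_j(x)\,E[D_j\rho_j]\,dx,\qquad E|g_j|=\int w_j(x)\,E[\rho_j]\,dx,$$

where $w_j(x)=E\big[|c_j|\prod_{i\ne j}\rho_i\big]\ge0$.

It remains to compare the integrands. Fix $x$, and put $t=x_j$ and $u=F_j^s(x)$. For $v\ge0$,

$$P(h_j(u+v)>t+\kappa v)=E\int_{t+\kappa v-\hat h_j(u+v)}^\infty\rho(y)\,dy .$$

By dominated convergence, the right derivative at $v=0$ equals $E[(D_j-\kappa)\rho_j]$. By (A2), it is nonpositive. □

**Lemma 3.2.** *Theorem* 1.2(i) *holds in the regular setting.*

*Proof.* Fix $s$, and put $S_m=E\sum_{j\notin A_{m-1}}|g_j|$, which is finite. By (10),

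$$g_j=\partial_jf+\sum_ig_iD_iJ_{ij}. \tag{12}$$

Sum absolute values over all $j$ and apply Lemma 3.1. This gives $S_0\le1+\kappa S_0$.

Now let $1\le m\le r$ and $j\notin A_{m-1}$. Then $\partial_jf=0$. Also $J_{ij}=0$ for $i\in A_{m-2}$, because for such $i$ the function $F_i^s=F_i$ depends only on the components in $A_{m-1}$. Hence (12) gives

$$S_m\le E\sum_{i\notin A_{m-2}}|g_i|D_i\le\kappa S_{m-1}.$$

It follows that $S_r\le\kappa^r/(1-\kappa)$.

The path $s\mapsto x^s$ is Lipschitz with constant $\delta/(1-\gamma)$. By Lemma 3.1 and Fubini's theorem, a.s. we may differentiate the fixed point equation at almost every $s$. The result is

$$\dot x^s=D\big(J\dot x^s+(F'-F)(x^s)\big),\qquad \frac{d}{ds}f(x^s)=gD\,(F'-F)(x^s).$$

The components of $F'-F$ vanish on $A_{r-1}$ and are at most $\delta$ in absolute value elsewhere. So, for almost every $s$,

$$E\Big|\frac d{ds}f(x^s)\Big|\le\delta\kappa S_r\le K\kappa^r\delta .$$

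Integrate over $s\in[0,1]$. □

*Proof of Theorem* 1.2(i). Let $\eta\in(0,1)$. Convolve $f,F,F'$ with a smooth probability density supported in the ball of radius $\eta$, and multiply the two smoothed maps by $1-\eta$. This preserves the bound $\delta$, the sets $N(i)$, and the hypotheses involving $A$.

Replace $h_i(u)$ by $\eta\theta_i+h_i(u+\eta b_i)$, where the $\theta_i,b_i$ are new independent standard normal variables. Conditioning on them shows that (A2) persists. Since $h_i$ is differentiable almost everywhere, $h_i(\cdot+\eta b_i)$ is a.s. differentiable at any given point. Thus Lemma 3.2 applies.

As $\eta\to0$, all these functions converge locally uniformly. The two fixed points stay bounded, and their limit points solve the original equations. By Theorem 1.1 they converge a.s. to $x^F$ and $x^{F'}$. Fatou's lemma completes the proof. □

*Proof of Theorem* 1.2(ii). Choose $\kappa_1\in(0,\kappa_*)$ with $\kappa_1/(1-\kappa_1)>C$. Since (2) fails for $\kappa_1$, there are $u,t\in R$, $s>0$ and $\alpha\in(0,1)$ such that, with $t'=t+\kappa_1s$,

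$$P(h_1(u)>t)<\alpha<P(h_1(u+s)>t').$$

Let $f(x)$ be the $\lceil\alpha d\rceil$th largest component of $x$. For $\eta>0$, set

$$F_i(x)=f(x)+u-t-\eta\quad(i\in I),\qquad\delta=(1-\kappa_1)s+2\eta .$$

The function $Q(v)=f(h_1(v),\dots,h_d(v))$ is nondecreasing and 1-Lipschitz. By the law of large numbers, the event $\{Q(u)\le t,\ Q(u+s)>t'\}$ has probability tending to one as $d\to\infty$.

On this event, let $x,x'$ be fixed points of the two maps, and put $m=f(x)$, $m'=f(x')$. Then

$$m=Q(u+m-t-\eta)\le t+(m-t-\eta)^+,$$

$$m'=Q(u+s+m'-t'+\eta)\ge t'-(t'-m'-\eta)^+ .$$

These inequalities force $m\le t$ and $m'\ge t'$. Hence $m'-m\ge\kappa_1s$. Choose $\eta$ so small that $\kappa_1s>C\delta$, and then take $d$ large. □

*Proof of Corollary 1.1.* Take $A=\{i\}$ and $f(x)=x_i$. Let $F'_j=F_j$ for $j\in A_{r-1}$ and $F'_j=0$ otherwise. The equations for $F'$ indexed by $A_r$ form a closed system. Therefore $\hat x_i=x_i^{F'}$ uses only the permitted data, and Theorem 1.2(i) applies with $\delta=M$. The last claim follows from Markov's inequality, a union bound and $\kappa\le e^{-1/(K+1)}$. □

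## 4. Proofs of Theorems 1.3 and 1.4

In the order-preserving case we enclose the iterates between upper and lower solutions, following Bertsekas [4]. Section 2 controls the gap between these. Observe that every run stays in $B$, whose sides have length at most 1.

*Proof of Theorem 1.3.* (i) Take $\varepsilon=2/k$ in Corollary 2.1 and put $c_l=1-l/k$. We claim that, for $0\le l\le k$,

$$X(t)\le u^++c_l\qquad(n_l\le t\le n). \tag{13}$$

For $l=0$, this holds because $X(t)$ and $u^+-\varepsilon$ lie in $B$.

Suppose it holds for some $l<k$. By (5), every vector used in (4) at a time $t\in[m_l,n)$ is at most $u^++c_l$. Since $c_l\ge0$, the value of $H_i$ at that vector is at most

$$H_i(u^+)+c_l=u_i^++c_l-\varepsilon .$$

Therefore $w(t)=X_i(t)-(u_i^++c_l-\varepsilon)$ satisfies

$$w(m_l)\le\varepsilon,\qquad w(t+1)\le(1-a_i(t))w(t)\quad(m_l\le t<n).$$

By (5), $w(t)\le\varepsilon/e\le\varepsilon/2$ for $n_{l+1}\le t\le n$. This proves (13) for $l+1$.

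Taking $l=k$ gives $X(n)\le u^+$, and symmetrically $X(n)\ge u^-$. By Corollary 2.1, $Z_i=u_i^+-u_i^-$ has the required properties.

(ii) The map $h\circ((1-\lambda)F)$ is a $(1-\lambda)$-contraction. Let $y\in B$ be its fixed point. Suppose $\|X(t)-y\|\le c$ for $n_l\le t\le n$. Then every update at a time $t\in[m_l,n)$ moves $X_i$ towards a point within $(1-\lambda)c$ of $y_i$. As above,

$$\|X(t)-y\|\le(1-\lambda)c+\lambda c/e\le(1-\lambda/2)c\qquad(n_{l+1}\le t\le n).$$

Starting from $c=1$, we obtain $\|X(n)-y\|\le e^{-\lambda k/2}=1/k$. Put $Z_i=1/k+|y_i-x_i^F|$, and apply Theorem 1.2(i) with $\delta=\lambda M$. □

**Lemma 4.1.** *Under the hypotheses of Theorem* 1.4(i), *the following holds a.s. If $v,v'\in B$ satisfy $v\le H(v)$ and $v'\ge H(v')$, then $v\le v'$.*

*Proof.* Fix $i$ and $r\ge1$. Put $A=\{i\}$ and $W=A_{r-1}$, a finite set. Let $x^{r,+}$ solve the equations (1) indexed by $W$, with each component $j\notin W$ frozen at $\sup h_j$. Define $x^{r,-}$ in the same way with $\inf h_j$.

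Conditionally on the responses outside $W$, Theorem 1.1 applies to both finite systems. By comparison, $x^{r,-}\le x^{r,+}$, $v\le x^{r,+}$ and $v'\ge x^{r,-}$.

Let $y^\pm$ be the corresponding solutions with $\tilde h_j$ in place of $h_j$ for $j\in W$. They are ordered, and differ by at most 1 in every component. Using the contraction inequality repeatedly, we find that they differ by at most $\kappa^m$ on $A_{r-m}$, for $m=1,\dots,r$. By (9),

$$E(x_i^{r,+}-x_i^{r,-})\le\kappa^r .$$

So $x_i^{r,+}-x_i^{r,-}\to0$ a.s., simultaneously for all $i$. This difference bounds $v_i-v_i'$ from above. □

*Proof of Theorem 1.4.* (i) The iterates of $H$ from the least point of $B$ increase to a fixed point, since each $H_i$ is a continuous function of finitely many components. Lemma 4.1 gives uniqueness.

Consider a run satisfying (6), and let $v=\limsup_nX(n)$ componentwise. Fix $i$ and $\eta>0$. Choose $m$ such that $X_j(t)\le v_j+\eta$ for all $t>m$ and $j\in N(i)$. Let $e(n)=1$ if $n-\tau_{ij}(n)\le m$ for some $j\in N(i)$, and $e(n)=0$ otherwise. Then $w(n)=X_i(n)-H_i(v)-\eta$ satisfies

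$$w(n+1)\le(1-a_i(n))w(n)+a_i(n)e(n).$$

By (6), $\sum a_i(n)=\infty$ and $\sum a_i(n)e(n)<\infty$. Hence $\limsup w(n)\le0$, and therefore $v\le H(v)$.

Symmetrically, $v'=\liminf_nX(n)$ satisfies $v'\ge H(v')$. By Lemma 4.1, the fixed point $x$ satisfies $v\le x\le v'$. Thus $X(n)\to x$.

(ii) Let $M=\sup_{i,x}|F_i(x)|$. Suppose that the finite sets $W,W'$ both contain $\{i\}_{r-1}$. Apply Theorem 1.2(i) on the finite set consisting of $W\cup W'$ and its neighbours. The $i$th components of the two truncated solutions differ by at most $KM\kappa^r$ in the mean. So each component converges in probability as $W\uparrow I$. Each equation in (1) holds for all large $W$, and passes to the limit by continuity. □

## 5. Examples

We first give a test for (A2).

**Lemma 5.1.** *In* (3), *let $\beta$ be independent of $(L,U)$, where $0\le U-L\le1$. Let $\beta$ have distribution function $\Gamma$ and density $\Gamma'$. Let $\rho_L,\rho_U$ be the densities of the absolutely continuous parts of the laws of $L,U$. If $K>0$ and*

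$$\Gamma'(v)\,P(L\le t<U)\le K\big[\Gamma(v)\rho_L(t)+(1-\Gamma(v))\rho_U(t)\big] \tag{14}$$

*for all $v$ and all $t$ outside a null set, then* (2) *holds with $\kappa=K/(K+1)$.*

*Proof.* Put $t_s=t+\kappa s$ and $v_s=t-u-(1-\kappa)s$. Then

$$P(h(u+s)>t_s)=\Gamma(v_s)P(L>t_s)+(1-\Gamma(v_s))P(U>t_s).$$

Take the Stieltjes differential in $s$. The singular parts of the laws of $L$ and $U$ contribute nonpositive terms. The remaining part has density

$$(1-\kappa)\Gamma'(v_s)P(L\le t_s<U)-\kappa\big[\Gamma(v_s)\rho_L(t_s)+(1-\Gamma(v_s))\rho_U(t_s)\big],$$

which is nonpositive by (14). □

(i) *A few random bounds.* In the example following (3), $\rho_L=\rho_U=p/2$ on $(0,1)$, and $P(L\le t<U)=0$ outside $[0,1]$. So (14) holds with $K=2\phi/p$. Here $B\subset[0,1]^d$. We may therefore compose $F$ with the projection onto this cube, and take $M$ to be the maximum of $\|F\|$ on the cube.

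(ii) *Gaussian data.* Let $L=\theta$ and $U=\theta+1$, where $\theta,\beta$ are independent $N(0,s^2)$ variables. We show that one may take

$$K=4s^{-1}e^{1/(8s^2)}. \tag{15}$$

Write $\ell=\rho_L(t)$ and $m=\rho_U(t)=\rho_L(t-1)$. For $y\in[0,1]$ and $\Lambda>1$,

$$\rho_L(t-y)=e^{y(1-y)/(2s^2)}\ell^{1-y}m^y\le e^{1/(8s^2)}\big(\ell\Lambda^y+m\Lambda^{y-1}\big).$$

Integrating over $y$ gives

$$P(L\le t<U)\le e^{1/(8s^2)}(\Lambda\ell+m)/\log\Lambda .$$

For $v=sz\ge0$, choose $\Lambda=e^{1+z}$. Then

$$\frac{\Gamma(v)}{\Gamma'(v)}\ge s\sqrt{\pi/2}\,e^{z-1/2}\ge\frac{s\Lambda}4,\qquad\frac{1-\Gamma(v)}{\Gamma'(v)}\ge\frac s{1+z},$$

the last inequality being a standard bound for Mills' ratio. These estimates give (14). For $v<0$, exchange the roles of $\ell$ and $m$.

(iii) *Shortest paths, decision processes and games.* Take finite action sets and

$$F_i(x)=\min_a\max_b\Big[c(i,a,b)+\sum_jp(j\mid i,a,b)x_j\Big],$$

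with substochastic transition probabilities. With the responses (3), equation (1) is the dynamic programming equation of an undiscounted game with an extra running cost $\beta_i$. The minimizer may stop and pay $U_i$, and the maximizer may stop and collect $L_i$. The map $F$ is order-preserving. With the data of (i) or (ii), Theorem 1.3(i) bounds the error of asynchronous value iteration independently of the number of states and of the transition probabilities. No assumption on hitting times or on the signs of the costs is needed.

(iv) *Network flows.* Let the flow from $i$ to $j$ at prices $x$ be $\psi_{ij}(x_i-x_j)$. Suppose that the $\psi_{ij}$ are nondecreasing, and that for each $i$ their Lipschitz constants sum to at most 1. Then

$$F_i(x)=x_i-\sum_j\psi_{ij}(x_i-x_j)$$

is order-preserving and ∞-nonexpansive. Equations (1) and (3) express conservation of flow with supplies $\beta_i$, when node $i$ may also trade with an outside market at prices $L_i$ and $U_i$. With the data of (i) or (ii), our bound on the error in the prices involves no spectral gap of the network.

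(v) *Random link costs and fixed bounds.* On networks of bounded degree, random link costs alone suffice. Consider

$$x_i=\max\big\{0,\min\big\{T_i\big((x_j+w_{ij})_{j\in N(i)}\big),1\big\}\big\}, \tag{16}$$

where each $T_i$ is order-preserving and commutes with the addition of constants. Let the $w_{ij}$ be independent $N(0,\sigma^2)$ variables. Suppose that $1\le|N(i)|\le\Delta$, and that each $j$ lies in at most $\Delta$ of the sets $N(i)$.

The linear map $(\theta,\beta)\mapsto(\theta_j-\theta_i+\beta_i)_{i,\,j\in N(i)}$ has squared Euclidean operator norm at most $6\Delta$. Put $s^2=\sigma^2/(6\Delta)$. Subtracting covariance matrices, we can realize the costs as

$$w_{ij}=\theta_j-\theta_i+\beta_i+w'_{ij},$$

where the $\theta_i,\beta_i$ are independent $N(0,s^2)$ variables and $w'$ is a Gaussian field independent of them. In the variables $z=x+\theta$, equation (16) becomes

$$z_i=\max\{\theta_i,\min\{F_i(z)+\beta_i,\theta_i+1\}\},\qquad F_i(z)=T_i\big((z_j+w'_{ij})_{j\in N(i)}\big).$$

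The same translation carries runs to runs. Conditionally on $w'$, we are in the setting of (ii). So the error bound of Theorem 1.3(i) and the conclusions of Theorem 1.4(i) hold for (16), with

$$K=4\sqrt{6\Delta}\,\sigma^{-1}e^{3\Delta/(4\sigma^2)}.$$

In particular, for every $\sigma>0$, (16) has a.s. a unique solution on every countable directed graph of bounded degree.

(vi) *Lower bounds.* Use the data of (i), with $p<1$ and $\beta_i$ uniform on $[-\frac12,\frac12]$.

*The order $1/k$ in Theorem* 1.3(i) *is optimal.* Take $d=1$, $F(x)=x$, unit steps and no delays, so that every step is a round. With probability $(1-p)/(2k)$, the interval is $[0,1]$ and $0<\beta<1/(2k)$. Then $x^F=1$, while the run from $0$ has $X(k)<\frac12$. Hence $EZ_1\ge(1-p)/(4k)$. Taking $d$ independent copies shows that the theorem has no dimension-free counterpart for the largest error over all components.

*The order $\log d$ in Corollary* 1.1 *is optimal.* Take $F_i(x)=x_{i+1}$ for $i<d$ and $F_d=0$. With probability $((1-p)/4)^{r+1}$, the sites $i,\dots,i+r$ all have interval $[0,1]$, and all the sums $\beta_m+\dots+\beta_{i+r}$, $i\le m\le i+r$, lie in $[-\frac18,\frac18]$. In that case $L_{i+r+1}\ge\frac34$ implies $x_i^F\ge\frac58$, and $U_{i+r+1}\le\frac14$ implies $x_i^F\le\frac38$. Each of these two events has probability $p/8$, and any estimate based on the sites $i,\dots,i+r$ errs by at least $\frac18$ on one of them. Disjoint blocks of $r+2$ sites are independent. So if $r\le c\log d$, with $c=c(p)>0$ small, some component has error at least $\frac18$ with probability tending to one.

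*Order preservation cannot be dropped from Theorem* 1.3(i). Take $F(x)=(x_2,1-x_1)$. With positive probability, both intervals are $[0,1]$ and the fixed point is interior. Near that point $H$ is a rotation through a right angle, so (4) with unit steps and no delays has nonconstant periodic runs.
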